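# The linearized equation determines the latent dimension of autoencoders for PDEs parametrized by Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders are used in reduced order modeling because they can compress PDE solutions further than linear methods. For PDEs driven by a Gaussian random field, however, the available estimates bound their error by that of some linear reduction of the input or of the output. We determine what nonlinear reduction can actually achieve, for smooth solution operators and algebraic rates. The optimal error of a stable autoencoder with latent dimension $n$ has the same order as the average error of the best rank-$n$ approximation of the linearized operator, computed separately at each realization of the field. The proof rests on a quantitative constant rank theorem for Gaussian polynomials, whose constants depend only on the degree. We also show that our smoothness threshold is sharp, find the exact rate for lognormal Darcy flow, and exhibit an elliptic problem on which autoencoders outperform every linear reduction of the input and of the output.

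## 1 Introduction

Reduced Order Models (ROMs) replace an expensive PDE solver with a surrogate that has few degrees of freedom. In the approaches based on Deep Learning [2–4], these degrees of freedom are produced by an autoencoder: an encoder $\Psi'$ maps each solution to a vector in $\mathbb R^n$, and a decoder $\Psi$ maps the vector back. The first design choice is the latent dimension $n$.

Suppose that the solution is $u=\mathcal G(\mu)$, with $\mu$ a Gaussian random field. Franco, Fraulin, Manzoni and Zunino [1] proved that suitable autoencoders achieve
$$
\mathbb E\|u-\Psi(\Psi'(u))\|\lesssim\min\Big\{\sqrt{\textstyle\sum_{i>n}\lambda_i^\mu},\ \sqrt{\textstyle\sum_{i>n}\lambda_i^u}\Big\},\tag{1}
$$
where $\lambda_i^\mu$ and $\lambda_i^u$ are the covariance eigenvalues of the two fields. The first term comes from truncating the input, and the second from Proper Orthogonal Decomposition (POD) of the output. The bound has no converse, and it cannot detect a reduction that is nonlinear on both sides.

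Our aim is to identify the quantity that does govern the latent dimension. Let $J$ be the derivative $D\mathcal G(\mu)$, composed with a square root of the input covariance. It is a random operator, obtained by solving the linearized PDE. Denoting its singular values by $\sigma_i(J)$, we call
$$
\tau_n=\mathbb E\sqrt{\textstyle\sum_{i>n}\sigma_i(J)^2}
$$
the *tangent tail*. Let $\delta_n$ be the least error of an autoencoder with latent dimension $n$ and bounded Lipschitz constants. Assume that $\mathcal G$ has $k$ derivatives of at most exponential growth, and that the input can be truncated at rate $n^{-\alpha}$. Our main result, Theorem 3, gives for every $0<s<k\alpha$
$$
\delta_n\lesssim n^{-s}\iff\tau_n\lesssim n^{-s},\qquad\qquad \delta_n\asymp n^{-s}\iff\tau_n\asymp n^{-s}.\tag{2}
$$
For infinitely smooth operators, this covers all algebraic rates. For finite $k$, the threshold $k\alpha$ cannot be raised.

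The difficulty is that $\tau_n$ is local. It ignores how the singular vectors of $J$ turn as $\mu$ varies, and we assume nothing about spectral gaps, injectivity or the reach of the solution manifold. We pass from local to global by means of Theorem 1. It states that a polynomial of a Gaussian vector can be compressed exactly as well as its Jacobian can be approximated in low rank, up to constants that depend only on the degree.

Let us place these results among earlier ones. Active and derivative-informed subspaces [6, 7] give upper bounds through the spectra of $\mathbb E[J^*J]$ and $\mathbb E[JJ^*]$. They truncate after averaging, and therefore describe linear reductions, as do the width estimates for holomorphic maps in [9, 10]. The nonlinear reduction in [8] requires a Poincaré inequality on the fibers of the feature map. Cohen, DeVore, Petrova and Wojtaszczyk [5] relate worst-case stable widths to metric entropy. We adapt their argument as a first step, after which the entropy still has to be computed.

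The closest antecedent of Theorem 1 is Yomdin's quantitative Sard theory [11], which bounds the entropy of an image by singular values. Its constants grow with the number of variables, exponentially so in the explicit estimates of [12], where the passage to infinite dimension requires exponentially small truncation errors. Qualitative relatives of Theorem 1 are Kusuoka's criterion for the absolute continuity of Gaussian polynomials [13], and the link between rank and entropy over large finite fields [14].

Section 2 sets up the problem and Section 3 collects our tools. The main results are stated and proved in Section 4. Section 5 applies them to two PDEs.

## 2 Problem setup

Let $W$ be a separable Banach space, such as $L^2(\Omega)$ or $\mathcal C(\overline\Omega)$, and let $V$ be a separable Hilbert space. For a random element $F$ of a normed space, we write $\|F\|_q=(\mathbb E\|F\|^q)^{1/q}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants independent of $n$.

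The input is a Gaussian random element of $W$. We absorb its mean into the operator and write it as an almost surely convergent series,
$$
\mu=\sum_{i\ge1}\eta_i\psi_i,\qquad \mu_m:=\sum_{i\le m}\eta_i\psi_i,\qquad \varepsilon_m:=\|\mu-\mu_m\|_2,
$$
with $\psi_i\in W$ and $\eta_i$ independent standard normal variables. The Karhunen–Loève expansion is one possible choice. The output is $u=\mathcal G(\mu)$, and for an integer $k\geq1$ we consider the following hypothesis.

**(H$_k$)** *The map $\mathcal G:W\to V$ is $k$ times continuously Fréchet differentiable, and there are $C_0,\beta>0$ such that $\|D^j\mathcal G(x)\|\le C_0e^{\beta\|x\|}$ for all $x\in W$ and $0\le j\le k$.*

This extends the growth condition of [1] to higher derivatives.

### 2.1 Stable autoencoders and the tangent tail

Throughout, we fix $L\ge2$ and $p\in[1,2]$. The case $p=1$ is the error studied in [1], and $p=2$ corresponds to the usual training loss. Following [5], we measure stability by Lipschitz constants, with the Euclidean norm on the latent space:
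$$
\delta_n:=\inf\big\{\|u-\Psi(\Psi'(u))\|_p\ :\ \Psi':V\to\mathbb R^n\text{ is }1\text{-Lipschitz},\ \ \Psi:\mathbb R^n\to V\text{ is }L\text{-Lipschitz}\big\}.
$$

*Remark 1.* After rescaling, these pairs are admissible in the sense of [1]. The class used there is too large to admit lower bounds. It constrains the size of the codes on a control set, and the decoder on a cube. If the control set has probability zero, a Borel injection of its complement into a bounded interval away from the cube gives zero error with $n=1$.

For a Hilbert–Schmidt operator $A$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, let
$$
t_n(A):=\Big(\sum_{i>n}\sigma_i(A)^2\Big)^{1/2}=\min_{\operatorname{rank}R\le n}\|A-R\|_{HS}.
$$

**Definition 1.** Let $Q:\ell^2\to W$ be the bounded operator $Qh=\sum_ih_i\psi_i$. The *Jacobian* and the *tangent tail* are
$$
J:=D\mathcal G(\mu)Q,\qquad \tau_n:=\|t_n(J)\|_p .
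$$

For a bounded linear $T:W\to V$, the operator $TQ(TQ)^*$ is the covariance of $T\mu$. Hence $\tau_n$ does not depend on the chosen series.

### 2.2 A motivating example

On the torus $\mathbb T^d$, $d\ge2$, consider
$$
u-\Delta u=\exp\big(\mu^{(1)}(x_1)+\dots+\mu^{(d)}(x_d)\big).\tag{3}
$$
The $\mu^{(j)}$ are independent copies of a centered stationary Gaussian field on the circle, whose covariance has Fourier coefficients of order $(1+|l|)^{-2\nu-1}$, $\nu>0$. In Section 5.2 we obtain the following root mean square errors.

| Reduction to dimension $n$ | Error |
|---|---|
| Any surrogate using $n$ linear functionals of the input | $\gtrsim n^{-2\nu-1/2}$ |
| Any $n$-dimensional subspace of the output space | $\gtrsim n^{-\nu-2/d}$ |
| Optimal stable autoencoder | $\asymp n^{-\nu-2}$ |

The input tail in (1) has order $n^{-\nu}$, so (1) misses the true rate. For $\nu<3/2$, so does every bound based on a linear reduction of either field. The tangent tail gives the true rate in a few lines.

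## 3 Preliminaries

The proofs of the two lemmas in this section are deferred to Appendix A.

### 3.1 Gaussian estimates

We use the following standard facts [16]. Let $Q_mh:=\sum_{i>m}h_i\psi_i$. For every bounded linear $T:W\to V$,
$$
\|TQ_m\|_{HS}=\|T(\mu-\mu_m)\|_2\le\|T\|\,\varepsilon_m.\tag{4}
$$
Equivalence of Gaussian moments, Jensen's inequality and Fernique's theorem give, for all $q\geq 1$ and $b>0$,
$$
\|\mu-\mu_m\|_q\le C_q\varepsilon_m,\qquad \max\big\{\mathbb Ee^{b\|\mu_m\|},\ \mathbb Ee^{b\|\mu-\mu_m\|}\big\}\le\mathbb Ee^{b\|\mu\|}<\infty.\tag{5}
$$

A *polynomial of degree at most $k$* is a map $P(x)=\sum_{j\le k}B_j(x,\dots,x)$, with $B_j$ bounded and $j$-linear. If $P$ is Hilbert-valued, hypercontractivity gives $\|P(\mu)\|_4\le3^{k/2}\|P(\mu)\|_2$. By Hölder's inequality, it follows that $\|P(\mu)\|_2\le3^k\|P(\mu)\|_1$.

The Gaussian Poincaré inequality reads $\|P(\mu)-\mathbb EP(\mu)\|_2^2\le\mathbb E\|DP(\mu)Q\|_{HS}^2$. Since $x\mapsto DP(x)Q$ is itself a Hilbert-valued polynomial, we get
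$$
\|P(\mu)-\mathbb EP(\mu)\|_4\le6^k\,\mathbb E\|DP(\mu)Q\|_{HS}.\tag{6}
$$

### 3.2 Singular value tails

The definition of $t_n$ as a distance gives
$$
t_{n+n'}(A+A')\le t_n(A)+t_{n'}(A'),\qquad n,n'\ge0.\tag{7}
$$
We also need a version in which the leading singular values are damped rather than removed. For integers $n,r\ge1$, let
$$
t_{n,r}(A):=\Big(\sum_{i\ge1}\min\{1,i/n\}^{2r}\,\sigma_i(A)^2\Big)^{1/2},\qquad\tau_{n,r}:=\|t_{n,r}(J)\|_p .
$$
These quantities are nonincreasing in $n$. Directly from the definition,
$$
n^{-r}\|A\|_{HS}\le t_{n,r}(A)\le\|A\|_{HS},\qquad t_{n,r}(A)\le t_j(A)+(j/n)^r\,t_{j,r}(A)\quad(1\le j\le n).\tag{8}
$$
Finally, Weyl's inequality $\sigma_{3i-2}(A_1+A_2+A_3)\le\sum_j\sigma_i(A_j)$ implies, upon grouping the indices in threes,
$$
t_{3n,r}(A_1+A_2+A_3)\le\sqrt3\,\sum_{j=1}^3t_{n,r}(A_j).\tag{9}
$$

### 3.3 Quantization

For a $V$-valued random variable $F$ and a real $a\ge0$, the *quantization error* is
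$$
q_a(F):=\inf\big\{\|\operatorname{dist}(F,\mathcal C)\|_p:\ \mathcal C\subset V,\ 1\le\#\mathcal C\le e^a\big\}.
$$
We call $\mathcal C$ a codebook. Given another random variable $Y$, we define $q_a(F\,|\,Y)$ by computing $q_a$ for the conditional law of $F$ given $Y$, and then taking the $L^p$ norm in $Y$. Codebooks can be drawn from a countable dense subset of $V$, so no measurability issue arises.

Taking sums and unions of codebooks yields three rules.

- **(Q1)** $q_{a+b}(F+F')\le q_a(F)+q_b(F')$, $\ q_a(cF)=|c|\,q_a(F)$ and $q_0(F)\le\|F\|_p$. The same holds for conditional errors.
- **(Q2)** $q_a(F\,|\,Y)\le q_a(F)$, with equality if $F$ and $Y$ are independent.
- **(Q3)** If $Y$ takes at most $e^a$ values, then $q_{a+b}(F)\le q_b(F\,|\,Y)$.

We also recall a scalar estimate [17, Section 6]. For every integer $N\ge1$, a standard normal variable $\eta$ has a function $\hat\eta$ that takes at most $N$ values and satisfies
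$$
\|\eta-\hat\eta\|_4\le C/N.\tag{10}
$$

The next lemma is a convenient form of the classical theory for Gaussian vectors, see [18].

**Lemma 1.** *Let $F=v+T\mu$, with $v\in V$ and $T:W\to V$ bounded and linear. There is an absolute constant $C$ such that, for all integers $n,r\ge1$,*
$$
t_{3n}(TQ)\le q_n(F),\qquad q_{rn}(F)\le C\,t_{n,r}(TQ).
$$

The second lemma adapts the arguments of [5] to the average case.

**Lemma 2.** *Let $u$ be any $V$-valued random variable with $\|u\|_4<\infty$.*

*(i) There is an absolute integer $C$ such that $\delta_{Cn}\le3q_n(u)$ for all integers $n\ge1$.*

*(ii) For each $\theta\in(0,1)$ there is an integer $\kappa=\kappa(L,\theta)$ such that, for all $a\ge0$ and all integers $n\ge1$,*
$$
q_{a+\kappa n}(u)\le\delta_n+\theta\,q_a(u)+L\,2^{-n}(1+\|u\|_4^2).
$$

## 4 Characterization of the latent dimension

### 4.1 Tensorization of the quantization error

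Suppose that a function of two independent variables is compressible whenever one of them is frozen. We show that it is then compressible as a whole. The statement is modeled on the Efron–Stein and Han inequalities [19], and the proof uses Shannon's random coding.

**Proposition 1.** *Let $X,Y$ be independent random elements of $W$, and let $F=f(X,Y)$ be $V$-valued with $\|F\|_4<\infty$. For all $a\ge1$,*
$$
q_{7a}(F)\le2q_a(F\,|\,X)+2q_a(F\,|\,Y)+2e^{-a/4}\|F-\mathbb EF\|_4 .
$$

*Proof.* Fix $\epsilon>0$. For each $y$, take the first codebook in a countable dense list that is $\epsilon$-optimal for $f(X,y)$. Let $c(x,y)$ be its first point nearest to $f(x,y)$. Then $c(\cdot,y)$ takes at most $e^a$ values, and
$$
\|F-c(X,Y)\|_p\le q_a(F\,|\,Y)+\epsilon .
$$
Define $c'(x,y)$ in the same way with the roles of the variables exchanged. Set
$$
\pi(x,y):=\mathbb P\big(c(X,y)=c(x,y)\big),\qquad\pi'(x,y):=\mathbb P\big(c'(x,Y)=c'(x,y)\big).
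$$

We now resample first $X$ and then $Y$ within their cells. Precisely, let $(X,Y,X',Y')$ have density
$$
h=\frac{\mathbf 1\{c(x',y)=c(x,y)\}}{\pi(x,y)}\cdot\frac{\mathbf 1\{c'(x',y')=c'(x',y)\}}{\pi'(x',y)}
$$
with respect to the law of two independent copies of $(X,Y)$. The first factor integrates to one in $x$, and also in $x'$. The second does so in $y$, and also in $y'$. Hence the pairs $(X,Y)$, $(X',Y)$ and $(X',Y')$ all have the original law. Writing $F'=f(X',Y')$ and passing through $f(X',Y)$, we obtain
$$
\|F-F'\|_p\le2q_a(F\,|\,Y)+2q_a(F\,|\,X)+4\epsilon.\tag{11}
$$
Among at most $e^a$ cells, those of mass below $e^{-2a}$ have total mass at most $e^{-a}$. Applying this to $\pi(X,Y)$ and $\pi'(X',Y)$ gives $\mathbb P(h>e^{4a})\le2e^{-a}$.

For $v\in V$, let $R(v)$ be the least radius with $\mathbb P(\|F-v\|\le R(v))\ge e^{-5a}$. The open ball with this radius has mass at most $e^{-5a}$. Thus the event $\{\|F-F'\|<R(F)\}$ has product measure at most $e^{-5a}$, and
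$$
\mathbb P\big(\|F-F'\|<R(F)\big)\le2e^{-a}+e^{4a}e^{-5a}=3e^{-a}.
$$

Let $\mathcal C$ consist of $\mathbb EF$ and of $\lceil e^{6a}\rceil$ new independent copies of $F$, so that $\#\mathcal C\le e^{7a}$. The probability that no copy lies within $R(F)$ of $F$ is at most $\exp(-e^a)\le e^{-a}$. Consequently, there is an event $B$ with $\mathbb P(B)\le4e^{-a}$ such that
$$
\operatorname{dist}(F,\mathcal C)\le\|F-F'\|+\mathbf 1_B\,\|F-\mathbb EF\| .
$$
Take $L^p$ norms, and use (11) and Hölder's inequality. Some realization of $\mathcal C$ does at least as well as the average, and $\epsilon$ is arbitrary. ∎

### 4.2 Bounds on the latent dimension: polynomial case

**Theorem 1** (Dimension-free constant rank theorem). *For each $k\ge1$ there is an integer $K=K(k)$ with the following property. For all spaces $W,V$, every Gaussian input $\mu$, every polynomial $\mathcal G$ of degree at most $k$, and all integers $n,r\ge1$,*
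$$
\tau_{Kn}\le K\,q_n(u),\qquad q_{Krn}(u)\le K\,\tau_{n,r}.\tag{12}
$$

*Proof.* We argue by induction on $k$. Lemma 1 is the case $k=1$. Let $k\ge2$, let $K$ be the constant for degree $k-1$, and write $J(x):=D\mathcal G(x)Q$.

*Step 1: lowering the degree.* As in Gaussian decoupling [20], take independent copies $X,Y$ of $\mu$ and set $X_\pm:=(X\pm Y)/\sqrt2$. Then $X_+$ and $X_-$ are also independent copies of $\mu$, and $X=(X_++X_-)/\sqrt2$. With $\theta:=2^{-k/2}\le1/2$, define
$$
S:=\mathcal G(X)-\theta\,\mathcal G(X_+)-\theta\,\mathcal G(X_-),\qquad T:=\mathcal G(X_+)+\mathcal G(X_-)-2\theta\,\mathcal G(X).
$$
For fixed $y$, the part of degree $k$ of $x\mapsto\mathcal G((x\pm y)/\sqrt2)$ is $\theta$ times that of $\mathcal G$. Therefore:

- $S$ has degree at most $k-1$ in $X_+$ when $X_-$ is frozen, and in $X_-$ when $X_+$ is frozen;
- $T$ has degree at most $k-1$ in $X$ when $Y$ is frozen.

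The Jacobians of these three polynomials are
$$
A_\pm=\tfrac1{\sqrt2}J(X)-\theta J(X_\pm),\qquad A_0=\tfrac1{\sqrt2}J(X_+)+\tfrac1{\sqrt2}J(X_-)-2\theta J(X).
$$
The original map and its Jacobian are recovered through
$$
(1-2\theta^2)\,\mathcal G(X)=S+\theta T,\qquad(1-2\theta^2)\,J(X)=\tfrac1{\sqrt2}(A_++A_-)+\theta A_0,\tag{13}
$$
where $1-2\theta^2\ge1/2$.

*Step 2: the first inequality.* Both $S$ and $T$ are combinations of three variables with the law of $u$. By (Q1), the errors $q_{3n}(S)$ and $q_{3n}(T)$ are at most $3q_n(u)$. Apply the induction hypothesis for each value of the frozen variable, and then use (Q2). This gives
$$
\|t_{3Kn}(A_\pm)\|_p\le Kq_{3n}(S\,|\,X_\mp)\le3Kq_n(u),\qquad\|t_{3Kn}(A_0)\|_p\le Kq_{3n}(T\,|\,Y)\le3Kq_n(u).
$$
By (7) and (13), we conclude that $\tau_{9Kn}\le18K\,q_n(u)$.

*Step 3: the second inequality.* By (9), each $A\in\{A_+,A_-,A_0\}$ satisfies $\|t_{3n,r}(A)\|_p\le5\tau_{n,r}$. Set $a:=3Krn$. The induction hypothesis shows that
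$$
q_a(S\,|\,X_+),\quad q_a(S\,|\,X_-),\quad q_a(T\,|\,Y)
$$
are all at most $5K\tau_{n,r}$. Moreover, (6) and (8) give
$$
\|S-\mathbb ES\|_4\le2\|u-\mathbb Eu\|_4\le2\cdot6^kn^r\tau_{n,r}.
$$
Since $e^{-a/4}\le n^{-r}$, Proposition 1 applied to the pair $(X_+,X_-)$ yields
$$
q_{7a}(S)\le(20K+4\cdot6^k)\,\tau_{n,r}.
$$
Finally, $\mathcal G(X)$ is independent of $Y$. By (13), (Q1) and (Q2),
$$
\tfrac12\,q_{8a}(u)\le q_{8a}(S+\theta T\,|\,Y)\le q_{7a}(S)+q_a(T\,|\,Y)\le(25K+4\cdot6^k)\,\tau_{n,r}.
$$
Thus (12) holds in degree $k$ with the constant $50K+8\cdot6^k$. ∎

### 4.3 Bounds on the latent dimension: smooth case

We first state a nonasymptotic result, which needs no decay assumption on the input. The input tail enters only through its $k$-th power.

**Theorem 2.** *Assume (H$_k$). There are an integer $K=K(k)$ and a constant $C$, depending on $k,C_0,\beta$ and the law of $\mu$, such that for all integers $m,n,r\ge1$,*
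$$
\tau_{Kn+m}\le Kq_n(u)+C\varepsilon_m^k,\tag{14}
$$
$$
q_{Krn}(u)\le K\tau_{n,r}+C\varepsilon_m^k+C\sqrt m\,e^{-n/m}.\tag{15}
$$

We can now state the main result.

**Theorem 3.** *Assume (H$_k$), and let $\varepsilon_n\lesssim n^{-\alpha}$ with $\alpha>0$. Let $\rho:[1,\infty)\to(0,\infty)$ be nonincreasing, and suppose that $t^s\rho(t)$ is nondecreasing for some $0<s<k\alpha$. Then:*

*(i) $\delta_n\lesssim\rho(n)$ if and only if $\tau_n\lesssim\rho(n)$;*

*(ii) $\delta_n\asymp\rho(n)$ if and only if $\tau_n\asymp\rho(n)$;*

*(iii) if $\tau_n\gtrsim\rho(n)$, then for each $b>0$ there is $c>0$ such that, for all large $n$, every $n^b$-Lipschitz decoder $\Psi:[-1,1]^n\to V$ satisfies*
$$
\Big\|\inf_{y\in[-1,1]^n}\|u-\Psi(y)\|\Big\|_p\ge c\,\rho(n\log n).
$$

The choice $\rho(t)=t^{-s}$ gives (2). Part (iii) allows the codes to be produced in any way, for instance by a discontinuous encoder or by a network that reads $\mu$ directly. Even then, decoders with polynomially large Lipschitz constants gain at most a logarithmic factor.

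*Remark 2.* Suppose that $D\mathcal G(\mu)$ lies within $b_n(\mu)$, in operator norm, of an operator of rank $n$. Then (4) gives $\tau_{2n}\le\|b_n\|_p\,\varepsilon_n$. So, in the range of Theorem 3, the decay exponent of the input and that of the linearized PDE add up.

Some smoothness is needed, as suggested by Kaufman's map of rank one from a cube onto a square [15]. In fact, the range of $s$ is optimal up to its endpoint.

**Proposition 2.** *Let $k\ge1$, $\alpha>0$ and $s>k\alpha$. Each of the following occurs for some input with $\varepsilon_n\lesssim n^{-\alpha}$ and some operator satisfying (H$_k$):*

*(i) $\delta_n\lesssim n^{-s}$, but $n^s\tau_n\to\infty$;*

*(ii) $\tau_n\lesssim2^{-n}$, but $n^{c}\delta_n$ is unbounded for some finite $c$.*

### 4.4 Proofs of Theorems 2 and 3 and of Proposition 2

#### Proof of Theorem 2

Let $K$ be the constant of Theorem 1. Put $\xi:=(\eta_1,\dots,\eta_m)$ and $z:=\mu-\mu_m$, which are independent. Consider the Taylor polynomial
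$$
P_\xi(z):=\sum_{j<k}\frac1{j!}D^j\mathcal G(\mu_m)(z,\dots,z),\qquad\tilde J:=DP_\xi(z)\,Q_m .
$$
With $M:=C_0e^{\beta(\|\mu_m\|+\|z\|)}$, Taylor's formula gives
$$
\|u-P_\xi(z)\|\le M\|z\|^k,\qquad\|D\mathcal G(\mu)-DP_\xi(z)\|\le M\|z\|^{k-1}.
$$
By (4), (5) and Hölder's inequality,
$$
\|u-P_\xi(z)\|_p+\big\|\,\|D\mathcal G(\mu)Q_m-\tilde J\|_{HS}\big\|_p\le C\varepsilon_m^k.\tag{16}
$$
For each value of $\xi$, Theorem 1 applies to the polynomial $P_\xi$ and the Gaussian input $z$.

To prove (14), note that $J-D\mathcal G(\mu)Q_m$ has rank at most $m$. Using (7), (16), (Q1) and (Q2), we find
$$
\tau_{Kn+m}\le\|t_{Kn}(\tilde J)\|_p+C\varepsilon_m^k\le Kq_n\big(P_\xi(z)\,|\,\xi\big)+C\varepsilon_m^k\le Kq_n(u)+C'\varepsilon_m^k .
$$

To prove (15), let $a:=3Krn$. The singular values of $D\mathcal G(\mu)Q_m$ do not exceed those of $J$. Hence, by (9) and (16),
$$
q_a(u\,|\,\xi)\le K\|t_{3n,r}(\tilde J)\|_p+C\varepsilon_m^k\le\sqrt3K\,\tau_{n,r}+C'\varepsilon_m^k.\tag{17}
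$$

It remains to remove the conditioning. Apply (10) to each entry of $\xi$ with $N=\lfloor e^{n/m}\rfloor$. The resulting vector $\hat\xi$ takes at most $e^n$ values. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\hat\xi$, with $(\xi,\xi')$ independent of $z$. Let $\mu'$ and $u'=\mathcal G(\mu')$ be obtained by replacing $\xi$ with $\xi'$.

Then $\mu'$ has the law of $\mu$, and $\|\xi-\xi'\|_4\le C\sqrt m\,e^{-n/m}$. The mean value inequality gives $\|u-u'\|\le C_0e^{\beta(\|\mu\|+\|\mu'\|)}\|Q\|\,|\xi-\xi'|$, so that
$$
\|u-u'\|_p\le C\sqrt m\,e^{-n/m}.
$$
The law of $u'$ given $\xi$ equals the law of $u$ given $\hat\xi$. Therefore (Q3) and (Q1) yield
$$
q_{n+a}(u)\le q_a(u\,|\,\hat\xi)=q_a(u'\,|\,\xi)\le q_a(u\,|\,\xi)+\|u-u'\|_p .
$$
Together with (17), this proves the theorem with $4K$ in place of $K$. ∎

#### Proof of Theorem 3

Write $q_n:=q_n(u)$. We have $\rho(\Lambda t)\ge\Lambda^{-s}\rho(t)$ for $\Lambda\ge1$. Consequently, to compare a nonincreasing sequence with $\rho$, it suffices to do so for large indices along an arithmetic or a geometric progression. Parts (i) and (ii) follow from Claims 2 and 3 below.

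**Claim 1.** *Let $(a_n)$ and $(b_n)$ be nonnegative and nonincreasing. Suppose that for every $\epsilon\in(0,1)$ there are integers $\kappa\ge1$, $\Lambda\ge2$ with*
$$
b_{\Lambda\kappa n}\le a_n+\epsilon\Lambda^{-s}b_{\kappa n}+o(\rho(n)).
$$
*Then $a_n\lesssim\rho(n)$ implies $b_n\lesssim\rho(n)$, and $b_n\asymp\rho(n)$ implies $a_n\gtrsim\rho(n)$.*

**Claim 2.** *Each of the relations "$\lesssim\rho(n)$" and "$\asymp\rho(n)$" holds for $\delta_n$ if and only if it holds for $q_n$. This is true for every $s>0$ and needs only $\|u\|_4<\infty$.*

**Claim 3.** *Each of these relations holds for $\tau_n$ if and only if it holds for $q_n$. Moreover, $\tau_n\gtrsim\rho(n)$ implies $q_n\gtrsim\rho(n)$.*

*Proof of Claim 1.* The numbers $x_n:=b_{\kappa n}/\rho(\kappa n)$ satisfy
$$
x_{\Lambda n}\le\epsilon x_n+(\Lambda\kappa)^s\,a_n/\rho(n)+o(1).
$$
If $a_n\lesssim\rho(n)$, take $\epsilon=1/2$. Then $x_n$ is bounded along the powers of $\Lambda$. If instead $c\le b_n/\rho(n)\le C$, take $\epsilon=c/(2C)$. Then $(\Lambda\kappa)^sa_n/\rho(n)\ge c/2-o(1)$. ∎

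*Proof of Claim 2.* By Lemma 2(i), upper bounds pass from $q_n$ to $\delta_n$, and lower bounds pass from $\delta_n$ to $q_n$. For the remaining implications, apply Claim 1 with $a_n=\delta_n$, $b_n=q_n$ and $\Lambda=2$. Its hypothesis is Lemma 2(ii) with $\theta=\epsilon2^{-s}$ and $a=\kappa n$. ∎

*Proof of Claim 3.* Fix an integer $r>s$ and a number $\gamma$ with $s/(k\alpha)<\gamma<1$. Take $m=\lceil n^\gamma\rceil$ in Theorem 2. Since $\rho(n)\gtrsim n^{-s}$, we obtain
$$
\tau_{(K+1)n}\le Kq_n+o(\rho(n)),\qquad q_{Krn}\le K\tau_{n,r}+o(\rho(n)).\tag{18}
$$
By the first inequality, upper bounds pass from $q_n$ to $\tau_n$, and lower bounds pass from $\tau_n$ to $q_n$.

Next, (8) gives $\tau_{\Lambda n,r}\le\tau_n+\Lambda^{-r}\tau_{n,r}$. Thus Claim 1 applies with $a_n=\tau_n$, $b_n=\tau_{n,r}$, $\kappa=1$ and $\Lambda$ large. If $\tau_n\lesssim\rho(n)$, we get $\tau_{n,r}\lesssim\rho(n)$, and then $q_n\lesssim\rho(n)$ by (18). If in addition $q_n\gtrsim\rho(n)$, then (18) gives $\tau_{n,r}\asymp\rho(n)$, and Claim 1 gives $\tau_n\gtrsim\rho(n)$. ∎

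For (iii), use as a codebook the image under $\Psi$ of a grid of mesh size $n^{-b-s-2}$. It has at most $e^{Cn\log n}$ points, and every $\Psi(y)$ lies within $n^{-s-1}$ of it. The left-hand side in (iii) is therefore at least $q_{Cn\log n}-n^{-s-1}$. Claim 3 concludes the proof. ∎

#### Proof of Proposition 2

Choose $\alpha<a<b<s/k$. Let $W=c_0$, $V=\ell^2$ and $\mu=(i^{-a}\eta_i)_{i\ge1}$. Then $\varepsilon_n\lesssim n^{-a}\sqrt{\log(n+1)}\lesssim n^{-\alpha}$.

(i) Let $\mathcal G(x)_i:=i^{-s-1/2}\sin(i^bx_i)$. Since $\sum_ii^{2kb-2s-1}<\infty$, hypothesis (H$_k$) holds. Projecting onto the first $n$ coordinates shows that $\delta_n\lesssim n^{-s}$.

The Jacobian is diagonal, with entries $i^{b-a-s-1/2}\cos(i^{b-a}\eta_i)$. Hence
$$
t_n(J)^2\gtrsim n^{2(b-a-s)}Z_n,\qquad Z_n:=\frac1n\Big(\sum_{4n<i\le8n}\cos^2(i^{b-a}\eta_i)-n\Big)_+ .
$$
Each squared cosine has mean at least $1/2$. So $0\le Z_n\le3$ and $\mathbb EZ_n\ge1$, which gives $\tau_n\gtrsim n^{b-a-s}$.

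(ii) Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)=0$ for $|t|\le1/4$ and $\chi(t)=1$ for $|t|\ge1/2$. Take orthonormal vectors $v_{N,\omega}\in V$, indexed by $N\in\{1,2,4,\dots\}$ and $\omega\in\{\pm1\}^N$. Set
$$
F_N(x):=v_{N,\omega(x)}\prod_{N\le i<2N}\chi(Ni^ax_i),
$$
where $\omega(x)$ is the sign pattern of $(x_i)_{N\le i<2N}$. The map $F_N$ is smooth, because it vanishes near the points where the pattern changes. Its derivatives up to order $k$ are $O(N^{(a+2)k})$. With $c':=(a+2)k+1$, the operator $\mathcal G:=\sum_NN^{-c'}F_N$ thus satisfies (H$_k$). Each term contributes to $J$ an operator of rank at most one and norm $O(N^{3/2-c'})$. It follows that $\tau_n\lesssim2^{-n}$.

With probability at least $1/2$, we have $|\eta_i|\ge1/(2N)$ for all $N\le i<2N$. Given this event, $F_N(\mu)$ is uniformly distributed on $2^N$ orthonormal vectors. A codebook with $2^{N-1}$ points stays at distance at least $1/\sqrt2$ from half of them. Therefore $q_{(N-1)\log2}(u)\gtrsim N^{-c'}$. By Claim 2, the sequence $n^{c'+1}\delta_n$ is unbounded. ∎

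## 5 Case studies

Let $(e_i)$ be the real trigonometric basis of $L^2(\mathbb T^d)$, ordered by frequency. We consider fields of Matérn type with smoothness $\nu>0$, that is,
$$
\mu=\sum_ic_i\eta_ie_i,\qquad c_i\asymp i^{-\nu/d-1/2}.\tag{19}
$$
For $0<t<\nu$, the pointwise variance of $(1-\Delta)^{t/2}(\mu-\mu_n)$ is $O(n^{-2(\nu-t)/d})$. Apply the Sobolev embedding of $H^{t,q}$ with $q$ large. It shows that $\mu$ is almost surely Hölder continuous, and that $\varepsilon_n\lesssim n^{-(\nu-t)/d}$ in the supremum norm. In this section, norms of functions without a subscript are $L^2$ norms.

### 5.1 Darcy flow with lognormal permeability

Let $\Omega$ be a domain compactly contained in a period cell of $\mathbb T^d$, and let $f\in L^\infty(\Omega)$ be nonzero. Take $W=\mathcal C(\overline\Omega)$ and $V=L^2(\Omega)$. Let $\mu$ be the restriction of (19), and let $u\in H_0^1(\Omega)$ solve
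$$
-\nabla\cdot(e^\mu\nabla u)=f .
$$

**Corollary 1.** *For all $d\ge1$ and $\nu>0$, one has $\delta_n\asymp n^{-(\nu+1)/d}$.*

*Proof.* By the Lax–Milgram lemma, $\mathcal G$ extends holomorphically to the complex unit ball around any $x\in W$, where it is bounded by $Ce^{\|x\|_\infty}$. Cauchy's estimates give (H$_k$) for every $k$. By Theorem 3, it suffices to compute $\tau_n$.

Let $\mathbf F:=e^\mu\nabla u$. The derivative $v=D\mathcal G(\mu)h$ belongs to $H_0^1(\Omega)$ and solves
$$
\int e^\mu\nabla v\cdot\nabla\varphi=-\int h\,\mathbf F\cdot\nabla\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega).\tag{20}
$$
In particular, $\|\nabla v\|\le e^{\|\mu\|_\infty}\|h\mathbf F\|$.

*Upper bound.* The $e_i$ are uniformly bounded, and $\|\mathbf F\|\le Ce^{2\|\mu\|_\infty}$. So $D\mathcal G(\mu)Q_n$, as an operator into $H_0^1(\Omega)$, has Hilbert–Schmidt norm at most $Ce^{3\|\mu\|_\infty}n^{-\nu/d}$. Projection onto the first $n$ Dirichlet eigenfunctions approximates the embedding $H_0^1\to L^2$ within $Cn^{-1/d}$. Hence $\tau_{2n}\lesssim n^{-(\nu+1)/d}$.

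*Lower bound.* Fix a Hölder continuous realization of $\mu$, on which constants may now depend. By interior $C^{1,\gamma}$ regularity [21, Section 8.11], the flux $\mathbf F$ is continuous in $\Omega$. Since $f\ne0$, there is a point $x_0$ with $\mathbf F_0:=\mathbf F(x_0)\ne0$. Let $a_0:=e^{\mu(x_0)}$.

Divide a cube of side $\ell$ around $x_0$ into $N^d$ equal cubes. In each, place a rescaled copy of a fixed nonzero function in $C_c^\infty((0,1)^d)$. For $\varphi$ in the span of these copies, let $h:=\mathbf F_0\cdot\nabla\varphi$. As the supports are disjoint,
$$
\|\nabla\varphi\|\le C\|h\|,\qquad\|\Delta\varphi\|\le C(N/\ell)\|h\|,\qquad\|\nabla v\|\le C\|h\|,
$$
with $C$ independent of $N$ and of small $\ell$. Equation (20) can be rewritten as
$$
\|h\|^2=a_0\int v\,\Delta\varphi-\int(e^\mu-a_0)\nabla v\cdot\nabla\varphi-\int h\,(\mathbf F-\mathbf F_0)\cdot\nabla\varphi .
$$
By continuity, we can fix $\ell$ so small that the last two terms total at most $\|h\|^2/2$. Then $\|v\|\ge cN^{-1}\|h\|$ for every $N$.

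On the other hand, $h=Q\zeta$ with $\zeta_i=\langle h,e_i\rangle/c_i$, and
$$
|\zeta|\le C\|h\|_{H^{\nu+d/2}(\mathbb T^d)}\le C'N^{\nu+d/2}\|h\|.
$$
The last bound follows from scaling at integer orders, and from interpolation otherwise. These vectors $\zeta$ form a space of dimension $N^d$, so $\sigma_{N^d}(J)\ge cN^{-\nu-d/2-1}$. Since $t_n(J)\ge\sqrt n\,\sigma_{2n}(J)$, the random variable $\inf_nn^{(\nu+1)/d}t_n(J)$ is almost surely positive. Its $L^p$ norm is then positive, which proves the lower bound. ∎

If $\nu\le1$ and $\partial\Omega$ is of class $C^2$, then $\mathbb E\|u\|^2_{H^{1+t}}<\infty$ for all $t<\nu$ [22]. In that case POD attains every exponent below $(\nu+1)/d$, and Corollary 1 shows that no stable autoencoder improves on its exponent. This proves, for such fields, the recommendation made in [1] to prefer linear methods for Darcy flow.

### 5.2 A diffusion problem with a layered source

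We return to (3), with $W=\mathcal C(\mathbb T)^d$ and $V=L^2(\mathbb T^d)$, using normalized measures. Each $\mu^{(j)}$ has the form (19) in dimension one.

**Corollary 2.** *For problem (3), one has $\delta_n\asymp n^{-\nu-2}$, and the two lower bounds in the table of Section 2.2 hold.*

*Proof.* Let $g$ be the right-hand side of (3). Hypothesis (H$_k$) holds for all $k$, and
$$
D\mathcal G(\mu)h=(1-\Delta)^{-1}\Big(g\sum_jh_j(x_j)\Big).
$$

*Autoencoders.* The function $gh_1$ is the product of $e^{\mu^{(1)}}h_1$ with a function of the other variables that does not depend on $h_1$. Keeping the frequencies $|l_1|\le n$ therefore defines an operator of rank at most $2n+1$. The error is at most $n^{-2}\|g\|_\infty\|h_1\|$. Discard also the first $n$ modes of $\mu^{(1)}$, and repeat the argument for each $j$. This gives $\tau_{d(3n+1)}\lesssim n^{-\nu-2}$.

Conversely, let $h=(h_1,0,\dots,0)$, with $h_1$ a trigonometric polynomial of degree at most $n$, and let $v=D\mathcal G(\mu)h$. Then
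$$
(\min g)\,\|h_1\|^2\le\langle v,(1-\Delta)h_1\rangle\le(1+n^2)\,\|v\|\,\|h_1\| .
$$
Also $h=Q\zeta$ with $|\zeta|\lesssim n^{\nu+1/2}\|h_1\|$. Hence $\sigma_{2n}(J)\gtrsim(\min g)\,n^{-\nu-5/2}$, and $\tau_n\gtrsim n^{-\nu-2}$. Theorem 3 now applies.

*Output subspaces.* Let $\mathrm{Cov}$ be the covariance function of $\mu^{(1)}$. By stationarity, the POD eigenvalues of $u$ are $(1+|l|^2)^{-2}\prod_jS(l_j)$, $l\in\mathbb Z^d$, where $S$ lists the Fourier coefficients of $e^{\mathrm{Cov}(0)+\mathrm{Cov}}$. All powers of $\mathrm{Cov}$ have nonnegative coefficients, so $S(l_j)\gtrsim(1+|l_j|)^{-2\nu-1}$. Taking $|l|\lesssim n^{1/d}$, we find $2n$ eigenvalues of size $\gtrsim n^{-2\nu-1-4/d}$. The error of the best subspace is thus $\gtrsim n^{-\nu-2/d}$.

*Input functionals.* For a scalar $Z$ with $\|Z\|_2<\infty$, let $M(Z)$ be the matrix with entries $\mathbb E[Z(\eta_i\eta_j-\mathbf 1_{i=j})]$. Bessel's inequality gives $\|M(Z)\|_{HS}\le\sqrt2\,\|Z\|_2$. If $Z'$ depends only on $n$ linear functionals of the input, then $M(Z')$ has rank at most $n$.

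Take $Z=\int u=\prod_j\int e^{\mu^{(j)}}$. By Gaussian integration by parts, the block of $M(Z)$ associated with $\mu^{(1)}$ is a positive multiple of $\operatorname{diag}(c_i^2)$. Therefore
$$
\|Z-Z'\|_2\gtrsim\Big(\sum_{i>n}c_i^4\Big)^{1/2}\asymp n^{-2\nu-1/2}.
$$
It remains to take for $Z'$ the spatial mean of the surrogate. ∎

## 6 Conclusions

For smooth PDEs with Gaussian inputs, the best algebraic rate of a stable autoencoder is the rate of the tangent tail. The order of the latent dimension can therefore be found from the singular values of linearized problems, before any network is trained. Comparing the tangent tail with the POD tail shows whether nonlinear reduction can improve the rate, and both outcomes occur among elliptic equations.

Three questions remain open. Our upper bounds concern Lipschitz maps and do not control the size of the networks that would realize them. For exponentially fast decay, as may occur with analytic covariance kernels, Theorem 3 only says that $\delta_n$ and $\tau_n$ are superalgebraic together. Finally, the degree reduction (13) uses the rotation invariance of Gaussian measures, so other input laws require a different argument.

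## Appendix A Technical proofs for Section 3

**Proof of Lemma 1.** We may assume that $F=\sum_i\sigma_i\xi_iv_i$, where $\sigma_i=\sigma_i(TQ)$, the $v_i$ are orthonormal, and the $\xi_i$ are independent standard normal variables.

For the upper bound, replace $\xi_i$ by zero when $i>n$. For $i\le n$, apply (10) with $N_i=\lfloor(n/i)^r\rfloor$. The resulting codebook has at most $(n^n/n!)^r\le e^{rn}$ points, and its root mean square error is at most $C\,t_{n,r}(TQ)$.

For the lower bound, let $\sigma:=\sigma_{3n}$, which we may take positive. The vector $F':=\sum_i\min\{\sigma_i,\sigma\}\xi_iv_i$ is the image of $F$ under a contraction, so $q_n(F')\le q_n(F)$. For every $c\in V$,
$$
\mathbb E\exp\Big(\frac{2\langle F',c\rangle-\|c\|^2}{2\sigma^2}\Big)\le1 .
$$
If $\#\mathcal C\le e^n$, Jensen's inequality then gives $\mathbb E\max_{c\in\mathcal C}(2\langle F',c\rangle-\|c\|^2)\le2n\sigma^2$. Thus
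$$
\mathbb E\operatorname{dist}(F',\mathcal C)^2\ge\mathbb E\|F'\|^2-2n\sigma^2=n\sigma^2+t_{3n}(TQ)^2 .
$$
The distance is a $\sigma$-Lipschitz function of $(\xi_i)$, so its variance is at most $\sigma^2$ by the Poincaré inequality. Hence $\mathbb E\operatorname{dist}(F',\mathcal C)\ge t_{3n}(TQ)$. ∎

**Proof of Lemma 2.** (i) Let $\#\mathcal C\le e^n$. By the Johnson–Lindenstrauss lemma, there is a $1$-Lipschitz injection $\mathcal C\to\mathbb R^{Cn}$ whose inverse is $2$-Lipschitz. By Kirszbraun's theorem, the two maps extend to $\Psi':V\to\mathbb R^{Cn}$ and $\Psi:\mathbb R^{Cn}\to V$ with the same constants. The composition is $2$-Lipschitz and fixes $\mathcal C$. Therefore $\|v-\Psi(\Psi'(v))\|\le3\operatorname{dist}(v,\mathcal C)$ for all $v\in V$.

(ii) Let $\epsilon:=\theta/(2L)$. For each integer $|j|\le n$, take an $\epsilon2^j$-net of the ball of radius $2^j$ in $\mathbb R^n$, with at most $(3/\epsilon)^n$ points. Let $\mathcal N$ be the union of these nets and the origin. Distinguishing the cases $|y|\le2^{-n}$, $2^{-n}<|y|\le2^n$ and $|y|>2^n$, we see that
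$$
\operatorname{dist}(y,\mathcal N)\le2\epsilon|y|+2^{-n}(1+|y|^2)\qquad\text{for all }y\in\mathbb R^n.
$$

Let $(\Psi',\Psi)$ be any pair in the definition of $\delta_n$, and let $\#\mathcal C\le e^a$. The codebook
$$
\mathcal C':=\{\Psi(\Psi'(c)+y):\ c\in\mathcal C\cup\{0\},\ y\in\mathcal N\}
$$
has at most $e^{a+\kappa n}$ points, for some integer $\kappa=\kappa(L,\theta)$. Let $c$ be a point of $\mathcal C\cup\{0\}$ nearest to $u$. Then $|\Psi'(u)-\Psi'(c)|\le\min\{\operatorname{dist}(u,\mathcal C),\|u\|\}$. Approximating this vector by a point of $\mathcal N$, we obtain
$$
\operatorname{dist}(u,\mathcal C')\le\|u-\Psi(\Psi'(u))\|+\theta\operatorname{dist}(u,\mathcal C)+L\,2^{-n}(1+\|u\|^2).
$$
Take $L^p$ norms, and then the infimum over $\mathcal C$, $\Psi'$ and $\Psi$. ∎
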